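# A Short Proof that Agglomerative Clustering Has Optimal Safety Radius

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that a dissimilarity matrix $\Delta$ is obtained by adding errors $\mathbf E$ to the distances of a fully resolved ultrametric tree $\mathbf T$, whose shortest internal edge has length $l^*$. Consider the agglomerative algorithms that join a closest pair of clusters and compute each new dissimilarity as a weighted mean of the two it replaces. The main theorem of Gascuel and McKenzie (2004) states that all these algorithms recover the structure of $\mathbf T$ when $\|\mathbf E\|_\infty<l^*$, a bound that no algorithm can improve.

We give a direct proof of this theorem for the whole class, with no preliminary lemma. Each cluster of $\mathbf T$ has a threshold that separates its internal dissimilarities from those to the other objects, and taking means cannot cross this threshold. The same proof shows that the cluster below any internal edge longer than $\|\mathbf E\|_\infty$ is recovered, even in an unresolved tree. We also show that, when weights and ties may be chosen freely, a nontrivial set of objects is formed in every run if and only if it has such a threshold.

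## 1 Introduction

Consider $n$ objects placed at the leaves of an ultrametric tree $\mathbf T$ with distance matrix $\mathbf D$. We observe only a perturbed matrix $\Delta=\mathbf D+\mathbf E$, and wish to know how large the errors may be before a clustering algorithm loses the structure of $\mathbf T$. Atteson (1999) studied this question for additive trees, measuring the errors by $\|\mathbf E\|_\infty$. The largest bound below which recovery is guaranteed is known as the safety radius of the algorithm.

Gascuel and McKenzie (2004) treated fully resolved ultrametric trees. They showed that the safety radius is at most $l^*$, the length of the shortest internal edge. Their main theorem (Theorem 2 in their paper) states that this value is attained throughout a class of agglomerative algorithms that contains single-linkage, complete-linkage, WPGMA and UPGMA. The proof reduces $\mathbf D$ and $\Delta$ side by side and rests on three lemmas. The first compares non-neighboring leaves with a suitable pair of neighbors. The second shows that the reduced true matrix comes from an ultrametric tree whose internal edges are no shorter than $l^*$. The third bounds the errors in the reduced observed matrix. An induction then combines the three.

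Two other lines of work are close to ours. The first concerns partitions in which all within-class dissimilarities are smaller than all between-class dissimilarities. Fisher and Van Ness (1971) made the recovery of such partitions a criterion of admissibility, and Chen and Van Ness (1996) discussed it together with space-conserving reduction formulae; see also Little et al. (2018). The observation that averaging respects a threshold belongs to this literature.

The second concerns the clusters of Apresjan (1966), that is, the sets $C$ such that $\delta_{ij}<\delta_{ik}$ whenever $i,j\in C$ and $k\notin C$. Single-linkage finds all of them (Bryant and Berry 2001; Balcan et al. 2008). In the additive case, Gronau and Moran (2007) similarly derived optimal robustness from the recovery of all edges of the Buneman tree. The closest argument to ours is that of Dreveton et al. (2025), who follow one Apresjan cluster through the agglomerations. They require two conditions on the reduction formula, which they verify for the four methods named above. Their result does not extend to the whole class of Gascuel and McKenzie, where an Apresjan cluster can be missed (Section 5).

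We take the threshold from the first line of work, and the idea of following a single cluster from the second. Giving each cluster its own threshold yields a proof for the whole class in which the tree and the errors are used only before the first agglomeration.

After fixing notation (Section 2), we recall why the safety radius cannot exceed $l^*$ (Section 3). We then describe the class of algorithms and prove the main theorem (Section 4); this proof is independent of Sections 3 and 5. Next we determine which sets are formed by all members of the class (Section 5). Lastly, we compare the proof with the earlier arguments (Section 6).

## 2 Notation and Definitions

An *ultrametric tree* $\mathbf T$ is a rooted tree with positive edge lengths, whose leaves are the $n\ge3$ objects and lie at equal distance from the root. Each internal vertex, the root included, has at least two children. The tree is *fully resolved* if each has exactly two. The *height* of a vertex is its distance to any leaf below it. The path length $d_{ij}$ between leaves $i$ and $j$ is twice the height of their least common ancestor, and we write $\mathbf D=[d_{ij}]$.

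An edge is *internal* if neither of its ends is a leaf. Its length is written $l(e)$, and $l^*$ is the least length of an internal edge.

The leaves below a vertex form a *cluster* of $\mathbf T$, and the set of clusters is the *structure* of $\mathbf T$. The *cluster below* an edge is that of its lower end. Apart from the singletons and the set of all objects, every cluster is the cluster below an internal edge. A fully resolved tree has $2n-1$ clusters.

The observed matrix $\Delta=[\delta_{ij}]$ is a dissimilarity: it is symmetric, zero on the diagonal and positive elsewhere. We put $\mathbf E=\Delta-\mathbf D$ and $\|\mathbf E\|_\infty=\max_{i,j}|\delta_{ij}-d_{ij}|$. An algorithm has *safety radius* $\rho\,l^*$ if $\rho$ is the largest constant such that, for every fully resolved $\mathbf T$, it returns the structure of $\mathbf T$ whenever $\|\mathbf E\|_\infty<\rho\,l^*$.

## 3 Upper Bound on the Safety Radius

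The following bound is due to Gascuel and McKenzie (2004). We include it so that the proof of optimality is complete, using a matrix halfway between two trees, as Atteson (1999) did in the additive case.

**Theorem 1** *For any $n\ge3$, no algorithm has a safety radius greater than $l^*$.*

*Proof.* Let $\mathbf T$ have the non-singleton clusters $\{1,\dots,k\}$ at heights $k-1$, for $2\le k\le n$. Let $\mathbf T'$ be obtained by exchanging leaves 2 and 3. The two trees are fully resolved, have different structures, and both have $l^*=1$. Their distances differ only in that $(d_{12},d_{13})=(2,4)$ while $(d'_{12},d'_{13})=(4,2)$. Put $\delta_{12}=\delta_{13}=3$ and give every other pair its common distance. Then $\|\Delta-\mathbf D\|_\infty=\|\Delta-\mathbf D'\|_\infty=l^*$, and any answer on input $\Delta$ is wrong for at least one of the two trees. $\square$

## 4 Agglomerative Algorithms

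### 4.1 The Class of Gascuel and McKenzie

The procedure maintains a partition of the objects into *current clusters*, with a dissimilarity for each pair of distinct current clusters.

1. Begin with the singletons and the matrix $\Delta$.
2. Choose two distinct current clusters $x,y$ for which $\delta_{xy}$ is smallest.
3. Replace them by $u=x\cup y$. For every other current cluster $i$, set
$$\delta_{ui}=\lambda\,\delta_{xi}+(1-\lambda)\,\delta_{yi}\qquad\text{for some }\lambda\in[0,1].$$
Keep the remaining dissimilarities.
4. Return to step 2 if at least two current clusters remain.

The weight $\lambda$ may be chosen afresh at each step and for each $i$, and ties in step 2 may be broken in any way. An execution with any such choices is called a *run*. A run *forms* $2n-1$ sets, namely the $n$ singletons and the $n-1$ unions, and these make up the structure it returns.

Single-linkage and complete-linkage take $\delta_{ui}$ to be, respectively, the smaller and the larger of $\delta_{xi}$ and $\delta_{yi}$. WPGMA uses $\lambda=1/2$, and UPGMA uses $\lambda=|x|/|u|$.

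### 4.2 Safety Radius

The second assertion below is the main theorem of Gascuel and McKenzie.

**Theorem 2** *Let $\mathbf T$ be an ultrametric tree and $\Delta=\mathbf D+\mathbf E$ the observed matrix. If $e$ is an internal edge with $\|\mathbf E\|_\infty<l(e)$, then every run on $\Delta$ forms the cluster below $e$. In particular, if $\mathbf T$ is fully resolved and $\|\mathbf E\|_\infty<l^*$, then every run returns the structure of $\mathbf T$.*

*Proof.* Let $C$ be the cluster below $e$, let $h$ be the height of the lower end of $e$, and put $t=2h+l(e)$. True distances within $C$ are at most $2h=t-l(e)$, and those from $C$ to the other objects are at least $2h+2l(e)=t+l(e)$. Since $\|\mathbf E\|_\infty<l(e)$, the following holds at the start of the run:

> $(*)$ Every current cluster is *inside* (contained in $C$) or *outside* (disjoint from $C$). The dissimilarity is less than $t$ between two inside clusters, and greater than $t$ between an inside and an outside cluster.

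Suppose that $(*)$ holds and that at least two clusters are inside. The smallest dissimilarity is then less than $t$, so the chosen clusters $x,y$ are both inside or both outside, and their union $u$ is of the same kind. Hence any inequality that $(*)$ requires of $\delta_{ui}$ already holds for both $\delta_{xi}$ and $\delta_{yi}$, and so holds for their weighted mean. Thus $(*)$ persists until only one cluster is inside, and that cluster is $C$.

If $\mathbf T$ is fully resolved and $\|\mathbf E\|_\infty<l^*$, the run therefore forms all $2n-1$ clusters of $\mathbf T$. As it forms only $2n-1$ sets, it returns the structure of $\mathbf T$. $\square$

By Theorems 1 and 2, every algorithm in the class has safety radius exactly $l^*$ and is optimal.

## 5 Clusters Common to All Runs

We now show that the starting condition $(*)$ cannot be weakened. No tree is assumed in the next theorem. Call a set $C$ with $1<|C|<n$ *compact* if
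$$\max_{i,j\in C}\delta_{ij}\;<\;\min_{i\in C,\;k\notin C}\delta_{ik}.$$
Equivalently, $(*)$ holds at the start for some $t$. These sets are well known (see, e.g., Liang 1993); Kuroda et al. (2026) call them globally separated.

**Theorem 3** *Let $\Delta$ be any dissimilarity, and let $C$ be a set of objects with $1<|C|<n$. Then $C$ is formed by every run on $\Delta$, for all choices of weights and all ways of breaking ties, if and only if $C$ is compact.*

*Proof.* The proof of Theorem 2 uses only $(*)$ to show that $C$ is formed, so compactness is sufficient.

If $C$ is not compact, there are $p,q,r\in C$ and $z\notin C$, with $p\ne q$, such that $\delta_{pq}\ge\delta_{rz}$. Call a pair of current clusters *mixed* if one is inside and the other outside. Consider a run that breaks ties in favor of mixed pairs, and sets
$$\delta_{ui}=\begin{cases}\max(\delta_{xi},\delta_{yi})&\text{if $u$ and $i$ are both inside,}\\ \min(\delta_{xi},\delta_{yi})&\text{otherwise.}\end{cases}$$

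Suppose that this run forms $C$. Since clusters only grow, no mixed pair is joined before $C$ is formed. Consider the step at which the clusters containing $p$ and $q$ are joined; both are inside. Their dissimilarity has been updated only by maxima, so it is at least $\delta_{pq}$. The clusters containing $r$ and $z$ are a mixed pair whose dissimilarity has been updated only by minima, so it is at most $\delta_{rz}\le\delta_{pq}$. The run would therefore have chosen a mixed pair at this step, a contradiction. $\square$

It follows that the first assertion of Theorem 2 is sharp for every internal edge $e$ of every ultrametric tree. Starting from $\mathbf D$, add $l(e)$ to a largest distance within the cluster $C$ below $e$, and subtract $l(e)$ from a smallest distance between $C$ and the other objects. Both entries become $2h+l(e)$. Then $\|\mathbf E\|_\infty=l(e)$ and $C$ is not compact, so some run misses it.

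In particular, Apresjan's weaker condition cannot replace $(*)$ for this class, even in the absence of ties. Take four objects with
$$\delta_{ab}=1,\quad\delta_{bc}=2,\quad\delta_{bz}=3,\quad\delta_{ac}=4,\quad\delta_{az}=\delta_{cz}=5.$$
The set $\{a,b,c\}$ is an Apresjan cluster. Every run first forms $u=\{a,b\}$. Step 3 then allows $\delta_{uc}=4$ and $\delta_{uz}=3$, after which $u$ is joined to $z$ and $\{a,b,c\}$ is lost.

## 6 Discussion

We have obtained, for the class of Section 4.1: (i) a direct proof of the optimal safety radius; (ii) by the same proof, the recovery of the cluster below each internal edge longer than $\|\mathbf E\|_\infty$; (iii) a characterization of the sets formed in every run. Point (ii) is the ultrametric counterpart of Atteson's (1999) result on long edges, a direction suggested by Gascuel and McKenzie. For the four usual methods it can also be deduced from Dreveton et al. (2025). We have not revisited the separate results of Gascuel and McKenzie on Neighbor Joining, ADDTREE and least-squares optimization.

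The simplification comes from the choice of what to prove. The original argument shows that every agglomeration is correct, and so must maintain the true tree of the current clusters, its shortest edge and the current errors. Here we show that every true cluster appears, which requires no knowledge of the dissimilarities or agglomerations among outside clusters. There is no pair of neighbors to find, no reduced tree to construct, and no error norm to propagate. All that is needed from the reduction formula is that a weighted mean lies between its two terms.

The proof is also more direct than those suggested by the other two lines of work. Using the recovery of well-separated partitions, one would treat the split at the root, check that a run restricts to a run on each side, and carry out a second induction over the tree. Using Apresjan clusters, one must preserve comparisons between two entries that may both change in the same step. This is why extra conditions on the reduction formula are needed, and why part of the class is excluded. In $(*)$ each entry is compared only with the constant $t$, so the weights used for different entries need not be related.

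## References

APRESJAN, J. D. (1966), "An Algorithm for Constructing Clusters from a Distance Matrix," *Mashinnyi Perevod i Prikladnaja Lingvistika*, 9, 3–18, in Russian.

ATTESON, K. (1999), "The Performance of Neighbor-Joining Methods of Phylogenetic Reconstruction," *Algorithmica*, 25, 251–278.

BALCAN, M.-F., BLUM, A., and VEMPALA, S. (2008), "A Discriminative Framework for Clustering via Similarity Functions," in *Proceedings of the 40th Annual ACM Symposium on Theory of Computing*, 671–680.

BRYANT, D., and BERRY, V. (2001), "A Structured Family of Clustering and Tree Construction Methods," *Advances in Applied Mathematics*, 27, 705–732.

CHEN, Z., and VAN NESS, J. W. (1996), "Space-Conserving Agglomerative Algorithms," *Journal of Classification*, 13, 157–168.

DREVETON, M., GROSSGLAUSER, M., KURODA, D., and THIRAN, P. (2025), "Hierarchical Linkage Clustering Beyond Binary Trees and Ultrametrics," arXiv:2511.18056.

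FISHER, L., and VAN NESS, J. W. (1971), "Admissible Clustering Procedures," *Biometrika*, 58, 91–104.

GASCUEL, O., and MCKENZIE, A. (2004), "Performance Analysis of Hierarchical Clustering Algorithms," *Journal of Classification*, 21, 3–18.

GRONAU, I., and MORAN, S. (2007), "Neighbor Joining Algorithms for Inferring Phylogenies via LCA Distances," *Journal of Computational Biology*, 14, 1–15.

KURODA, D., DREVETON, M., GROSSGLAUSER, M., and THIRAN, P. (2026), "Hierarchical Clustering Can Jointly Satisfy Richness, Consistency, and Scale Invariance," arXiv:2609.11173.

LIANG, C.-K. (1993), "An $O(n^2)$ Algorithm for Finding the Compact Sets of a Graph," *BIT*, 33, 390–395.

LITTLE, A., XIE, Y., and SUN, Q. (2018), "Exact Cluster Recovery via Classical Multidimensional Scaling," arXiv:1812.11954.
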